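# Optimal BayesSum: Minimax Rates for Sobolev Spaces on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many function evaluations are needed to estimate an expectation over a discrete domain when the integrand lies in a Sobolev space. Known sharp rates rely on Euclidean or manifold geometry. We treat smoothness up to order one on every weighted graph and for every distribution. The minimax mean squared error with $N$ evaluations is, up to universal constants, $1/N$ times a Mercer eigenvalue of index $\Theta(N)$, taken after the best change of measure. The lower bound covers all adaptive randomised algorithms, and Bayesian quadrature with a suitable prior and a random design attains it. We also construct near-optimal designs for the posterior variance on every graph, and show that just above order one the sample complexity is NP-hard to approximate. Dimension-explicit rates follow for sequence spaces and Potts models.

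## 1 Introduction

Let $\mathcal X$ be a discrete set carrying a distribution $\mathbb P$ with mass function $p$, and let $f:\mathcal X\to\mathbb R$ be costly to evaluate. The task is to approximate

$$I(f)=\sum_{x\in\mathcal X}f(x)p(x)$$

from $N$ evaluations of $f$. Monte Carlo has mean squared error of order $1/N$, however regular $f$ is.

Kang et al. (2025) introduced BayesSum, the discrete form of Bayesian quadrature, and observed much faster convergence. Their error bound is proportional to the mass of the unvisited points, which stays close to one on combinatorial spaces. They left open the problem of finding rates based on smoothness, using kernels that have closed-form mean embeddings and whose reproducing kernel Hilbert spaces (RKHSs) are discrete Sobolev spaces.

On $[0,1]^d$ the corresponding answer is classical, and its proof cuts the domain into small cubes (Bakhvalov, 1959). A discrete domain need not have such geometry. It may be a tree, an expander or the configuration space of a Potts model, and $p$ may vary over many orders of magnitude.

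In this paper, we show that no geometry is needed. Let $\rho_j$ be the smallest value to which importance sampling can reduce the $j$-th Mercer eigenvalue of the Sobolev kernel. On every weighted graph and for every $\mathbb P$, the number of evaluations needed for root mean squared error $\varepsilon$ is

$$\Theta\big(\min\{j\ge1:\ \rho_j\le j\varepsilon^2\}\big),$$

with universal constants (Theorem 1). The main contribution is the lower bound. Three further results complete the picture.

1. *Optimal designs.* On every finite graph, any stationary point of one explicit function gives a design whose size and posterior variance are optimal up to constant factors (Theorem 2).
2. *Higher smoothness.* For orders in $(1,2]$, approximating the sample complexity within any constant is NP-hard (Theorem 3). On abelian groups, a spectral formula holds for every order (Theorem 4).
3. *Explicit rates.* For Sobolev kernels with closed-form embeddings, we obtain sharp rates on sequence spaces and for high-temperature Potts models, uniformly in the dimension (Section 4).

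## 2 Background and Related Work

We first review known rates and the ideas used below. We then define the minimax errors and the kernels.

### 2.1 Existing results

**Euclidean domains and manifolds:** For smoothness $s$ in dimension $d$, the optimal randomised error is $N^{-1/2-s/d}$ (Bakhvalov, 1959; Novak, 1988). Recent work includes randomised kernel quadrature (Bandoni et al., 2026) and graph-based rules that attain this rate on manifolds for $s\le1$ (Gupta et al., 2026). The classical lower bounds use functions with disjoint supports. On general graphs, building such functions from eigenfunctions can cost a logarithmic factor (Lee et al., 2014). In Section 4 the entire gain over Monte Carlo is logarithmic, so this loss matters.

**Quadrature on graphs:** Pesenson et al. (2011), Linderman and Steinerberger (2020) and Cloninger and Mhaskar (2021) prove upper bounds for particular rules. Steinerberger (2020) constrains the size of exact rules with positive weights. Ma et al. (2013) analyse greedy minimisation of the posterior variance. To our knowledge, matching minimax bounds on general graphs are new.

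**Lower bounds through squares:** Squares of kernels give lower bounds for *deterministic* quadrature (Hinrichs et al., 2021; Krieg and Vybíral, 2023). Our rank argument is inspired by that technique. We turn it into a bound for randomised algorithms, and normalise the square so that it preserves Sobolev regularity on any graph.

**Change of measure:** Hinrichs (2010) used factorisation theorems to prove that good importance distributions exist. Our Lemma 3 is a spectral variant of the change of density of Lewis (1978). Our upper bound combines known tools, credited in Appendix A. For general kernels that bound is not sharp: mixed smoothness gives a counterexample (Ullrich, 2017).

### 2.2 Bayesian quadrature

We take $|\mathcal X|=n<\infty$ and $p>0$. Appendix B extends Theorem 1 to countable domains. Let $k$ be a kernel with positive definite matrix $K$ and RKHS norm $\|f\|^2=f^\top K^{-1}f$. For a vector- or matrix-valued function, $\|\cdot\|^2$ is the sum of the squared norms of its entries. Euclidean and Frobenius norms are written $|\cdot|$.

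Given a design $S\subseteq\mathcal X$, BayesSum is the posterior mean of $I(f)$ under the prior $\mathcal{GP}(0,k)$. Its posterior variance is

$$\hat\sigma^2(S)=\min_{\operatorname{supp}w\subseteq S}(p-w)^\top K(p-w)=\sup\{I(f)^2:\ \|f\|\le1,\ f|_S=0\},\tag{1}$$

and its weights attain the minimum. We study

$$v_N=\min_{|S|\le N}\hat\sigma^2(S),\qquad e_N^2=\inf_{\hat I}\ \sup_{\|f\|\le1}\mathbb E\big(\hat I(f)-I(f)\big)^2 .$$

The infimum runs over all randomised algorithms that use at most $N$ evaluations. They may be adaptive and nonlinear, and they know $k$ and $p$. The sample complexity is $N(\varepsilon)=\min\{N\ge1:e_N\le\varepsilon\}$.

### 2.3 Sobolev spaces and reproducing kernels on graphs

We call $k$ a *graph Sobolev kernel* if

$$\|f\|^2=\sum_{\{x,y\}}c(x,y)\big(f(x)-f(y)\big)^2+\sum_x\kappa(x)f(x)^2\tag{2}$$

for some edge weights $c\ge0$ and vertex weights $\kappa\ge0$. Equivalently, $L=K^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums. An example is the Brownian motion kernel $\min(x,y)$ on $\{1,\dots,n\}$, with $c(x,x+1)=\kappa(1)=1$ and all other weights zero.

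A second family has closed-form embeddings for every $\mathbb P$. Take jump rates $\alpha$ such that $p(x)\alpha(x,y)$ is symmetric, for instance those of a Gibbs sampler. The operator

$$\mathcal Lf(x)=\sum_y\alpha(x,y)\big(f(x)-f(y)\big)$$

has eigenvalues $0=\ell_1\le\ell_2\le\cdots$. For $s>0$, let $k_s$ be the kernel with norm

$$\|f\|_s^2=\langle f,(1+\mathcal L)^sf\rangle_{L^2(\mathbb P)}.$$

This is a graph Matérn kernel (Borovitskiy et al., 2021). Its mean embedding is $(1+\mathcal L)^{-s}1=1$, and its initial error is $1$.

For $s\le1$, the kernel $k_s$ is a graph Sobolev kernel. This is immediate when $s=1$. When $s<1$, the matrix

$$(1+\mathcal L)^s=\frac{s}{\Gamma(1-s)}\int_0^\infty\big(1-e^{-t}e^{-t\mathcal L}\big)t^{-1-s}\,\mathrm dt$$

has nonpositive off-diagonal entries and unit row sums.

## 3 Methodology

### 3.1 The minimax rate

For a positive mass function $q$, let $\lambda_1(q)\ge\lambda_2(q)\ge\cdots$ be the eigenvalues of the matrix

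$$K_q(x,y)=\frac{p(x)\,k(x,y)\,p(y)}{\sqrt{q(x)q(y)}}.$$

These are the Mercer eigenvalues of the kernel that results from rewriting $I$ as an expectation under $q$. Define

$$\rho_j=\inf_q\lambda_j(q),\qquad N^\star(\varepsilon)=\min\{j\ge1:\ \rho_j\le j\varepsilon^2\},$$

with $\rho_j=0$ for $j>n$. For example, if $c=0$ and $\kappa=1$, then $\rho_j$ is the sum of $p(x)^2$ over all but the $j-1$ most likely points.

**Theorem 1.** *For every graph Sobolev kernel, every $\mathbb P$ and every $N\ge1$,*

$$\frac{\rho_{2N}}{7000\,N}\ \le\ e_N^2\ \le\ \frac{5\,\rho_{\lfloor N/4\rfloor+1}}{N}.$$

*Consequently, for every $\varepsilon>0$,*

$$N^\star(\varepsilon)/7000\ \le\ N(\varepsilon)\ \le\ 5N^\star(\varepsilon).$$

*The upper bounds hold for every positive definite kernel. They are attained by BayesSum with a suitable prior and a random design, both independent of $f$.*

The lower bound has three steps. We first show that rank-one matrix fields are hard to integrate. We then turn a well-spread embedding of the graph into such a field. Finally, a change of measure supplies the embedding.

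**Lemma 1.** *Let $k$ be any positive definite kernel. Let $\Psi:\mathcal X\to\mathbb R^{m\times m}$ be nonzero, with $\operatorname{rank}\Psi(x)\le1$ for all $x$. If $\bar\Psi=\sum_xp(x)\Psi(x)$ has singular values $s_1\ge s_2\ge\cdots$, then*

$$e_N^2\ge\frac1{36\|\Psi\|^2}\sum_{j>N}s_j^2 .$$

*Proof.* Rescale so that $\|\Psi\|^2=1/4$, and put $v=\sum_{j>N}s_j^2$. Let $\Xi$ be a matrix of independent standard Gaussians and set $F(x)=\langle\Xi,\Psi(x)\rangle$. Then $\mathbb E\|F\|^2=1/4$, so $\|F\|\le1$ with probability at least $3/4$.

Fix a deterministic algorithm and a sequence $x_1,\dots,x_N$. Let $W$ be the span of the matrices $\Psi(x_i)$. The projection of $\Xi$ onto $W$ determines whether the algorithm queries this sequence and, if it does, what it outputs.

Given that projection, $I(F)=\langle\Xi,\bar\Psi\rangle$ is Gaussian with variance $\operatorname{dist}(\bar\Psi,W)^2$. Every matrix in $W$ has rank at most $N$, so this variance is at least $v$ by the Eckart–Young theorem.

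With probability at least $1/2$, a Gaussian lies at least $2/3$ of a standard deviation away from any fixed number. Summing over query sequences, the squared error is at least $4v/9$ with probability at least $1/2$. Hence

$$\mathbb E\big[(\hat I(F)-I(F))^2\,\mathbf 1\{\|F\|\le1\}\big]\ge v/9 .$$

Averaging over internal randomness gives the same bound for randomised algorithms. The left side is at most the worst-case mean squared error on the unit ball. ∎

For $u\in\mathbb R^m$, put $Q(u)=uu^\top/|u|$, with $Q(0)=0$. For $\phi:\mathcal X\to\mathbb R^m$, put

$$A_\phi=\sum_xp(x)\,Q(\phi(x)).$$

**Lemma 2.** *Let $k$ be a graph Sobolev kernel. If $\operatorname{tr}A_\phi=1$ and $A_\phi\preceq\mathrm{Id}/(2N)$, then*

$$e_N^2\ge\frac1{3456\,N\|\phi\|^2}.$$

*Proof.* The map $Q$ is $\sqrt2$-Lipschitz. Indeed, if $u$ and $u'$ form an angle $\vartheta$, then $1-\cos^2\vartheta\le2(1-\cos\vartheta)$ gives

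$$|Q(u)-Q(u')|^2=(|u|-|u'|)^2+2|u||u'|(1-\cos^2\vartheta)\le2|u-u'|^2.\tag{3}$$

The eigenvalues of $A_\phi$ may be too small for Lemma 1, so we merge coordinates. Rotate $\phi$ so that $A_\phi$ is diagonal, and call its $i$-th diagonal entry the mass of $i$. Each index of mass at least $1/(4N)$ forms a group. Collect the other indices one at a time, closing a group once its mass reaches $1/(4N)$.

Every closed group has mass in $[1/(4N),1/(2N)]$, and less than $1/(4N)$ is left over. There are therefore at least $2N$ closed groups. Keep $2N$ of them, $G_1,\dots,G_{2N}$.

Take independent uniform signs $\xi_i$ and define

$$R_{ai}=\xi_i\mathbf 1\{i\in G_a\},\qquad \Psi(x)=R\,Q(\phi(x))\,R^\top .$$

Each $\Psi(x)$ has rank at most one. For every choice of signs, $\bar\Psi=RA_\phi R^\top$ is diagonal, with $2N$ entries of size at least $1/(4N)$. Thus $\sum_{j>N}s_j^2\ge1/(16N)$.

It remains to bound $\|\Psi\|$. For a symmetric matrix $B$, expanding the squares gives

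$$\mathbb E|RBR^\top|^2\le2|B|^2+\sum_a\Big(\sum_{i\in G_a}B_{ii}\Big)^2.\tag{4}$$

Let $B=Q(u)-Q(u')$. Its positive and negative parts $B_\pm$ have rank at most one and nonnegative diagonals. The last sum in (4) is therefore at most

$$(\operatorname{tr}B_+)^2+(\operatorname{tr}B_-)^2=|B|^2.$$

By (3), $\mathbb E|RBR^\top|^2\le6|u-u'|^2$.

Apply this to every term of (2), taking $u'=0$ in the vertex terms. We obtain $\mathbb E\|\Psi\|^2\le6\|\phi\|^2$, so some choice of signs satisfies this bound. Lemma 1 gives the claim, since $36\cdot6\cdot16=3456$. ∎

**Lemma 3.** *Let $k$ be any positive definite kernel and let $t>0$. There are a positive mass function $q$ and a number $M\ge\#\{i:\lambda_i(q)\ge t\}$ with the following property. If $M>0$, some $\phi$ satisfies*

$$\operatorname{tr}A_\phi=1,\qquad A_\phi\preceq\mathrm{Id}/M,\qquad\|\phi\|^2\le2/t.$$

*Proof.* Let $\omega$ be the continuous function that equals $0$ on $[0,t/2]$, equals $1$ on $[t,\infty)$ and is affine in between. Define

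$$h(z)=\int_0^z\frac{\omega(u)}u\,\mathrm du,\qquad\Phi(q)=\operatorname{tr}h(K_q).$$

The function $h$ is nonnegative and continuously differentiable, and it tends to infinity. If some $q(x)\to0$, then $K_q(x,x)\to\infty$, so $\Phi(q)\to\infty$. Hence $\Phi$ has a minimiser $q$ in the interior of the simplex.

Let $E_x$ be the coordinate projection onto $x$. Then

$$q(x)\frac{\partial K_q}{\partial q(x)}=-\tfrac12(E_xK_q+K_qE_x),\qquad\text{so}\qquad q(x)\frac{\partial\Phi}{\partial q(x)}=-\omega(K_q)_{xx}.$$

At the minimiser, $\partial\Phi/\partial q(x)$ does not depend on $x$. With $M=\operatorname{tr}\omega(K_q)$, this says

$$\omega(K_q)_{xx}=Mq(x)\quad\text{for all }x.\tag{5}$$

Every eigenvalue of size at least $t$ contributes one to $M$.

Suppose $M>0$. Let $u_i$ be orthonormal eigenvectors of $K_q$, with eigenvalues $\lambda_i$, and set

$$\phi_i(x)=\sqrt{\frac{\omega(\lambda_i)}M}\ \frac{\sqrt{q(x)}}{p(x)}\,u_i(x).$$

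By (5), $|\phi(x)|=q(x)/p(x)$. Therefore

$$A_\phi=\sum_x\frac{p(x)^2}{q(x)}\phi(x)\phi(x)^\top=\operatorname{diag}\big(\omega(\lambda_i)/M\big),$$

which proves the first two properties. The function $\sqrt q\,u_i/p$ has squared norm $u_i^\top K_q^{-1}u_i=1/\lambda_i$. Since $\omega$ vanishes below $t/2$,

$$\|\phi\|^2=\sum_i\frac{\omega(\lambda_i)}{M\lambda_i}\le\frac2t.\qquad∎$$

*Proof of Theorem 1.* For the lower bound we may assume $\rho_{2N}>0$. Apply Lemma 3 with $t=\rho_{2N}$. Every $q$ has $\lambda_{2N}(q)\ge t$, so $M\ge2N$. Lemma 2 then gives $e_N^2\ge\rho_{2N}/(6912N)$. The upper bound is proved in Appendix A.

If $e_N\le\varepsilon$, then $\rho_{7000N}\le\rho_{2N}\le7000N\varepsilon^2$, so $N^\star(\varepsilon)\le7000N$. Conversely, the upper bound with $N=5N^\star(\varepsilon)$ gives $e_N\le\varepsilon$. ∎

**Computational cost:** The function $\Phi$ is convex. Indeed, the numbers $1/\lambda_i(q)$ are the eigenvalues of $L^{1/2}\operatorname{diag}(q/p^2)L^{1/2}$, which is linear in $q$, and $z\mapsto h(1/z)$ is convex.

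One convex program in $n$ variables therefore tests a proposed budget $N$. Minimise $\Phi$ with $t=7000N\varepsilon^2$. If $M\ge2N$, Lemmas 2 and 3 give $N(\varepsilon)>N$. Otherwise $\rho_{2N}<t$, and $N^\star(\varepsilon)\le7000N$.

**Remark 1 (Symmetric graphs).** Suppose $p$ is uniform and $k$ is invariant under a transitive group of permutations. Then (5) holds at $q=p$ for every $t$. Theorem 1 therefore holds with the ordinary Mercer eigenvalues $\lambda_j(p)$ in place of $\rho_j$.

**Remark 2 (Randomisation gains at least half an order).** Let $g_j$ be the infimum, over subspaces $E$ of codimension less than $j$, of

$$\sup\{I(|f|):f\in E,\ \|f\|\le1\}.$$

This is the Gelfand width of the Sobolev ball in $L^1(\mathbb P)$. By the little Grothendieck theorem (Pisier, 2012), every operator $U$ from a Hilbert space to $L^1(\mathbb P)$ admits a mass function $q$ with $\sum_xp^2(Uf)^2/q\le\frac\pi2\|U\|^2\|f\|^2$. Together with the Courant–Fischer and Cauchy–Schwarz inequalities, this gives

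$$g_j^2\le\rho_j\le\tfrac\pi2g_j^2.$$

If $f$ vanishes on $S$, so does $|f|$, and $\||f|\|\le\|f\|$. Hence $g_{N+1}^2\le v_N$ by (1), and $e_{4N}^2\le2v_N/N$ on every graph.

### 3.2 Optimal designs for the posterior variance

We now keep the Sobolev kernel as the prior and seek a design that minimises the posterior variance. For a diagonal matrix $V$ with entries $V_x\ge0$, define

$$\tau(V)=p^\top(L+V)^{-1}p,\qquad J(V)=\log\det(L+V)+N\log\tau(V).$$

Here $\tau(V)$ is the posterior variance of $I$ when each $f(x)$ is observed with noise precision $V_x$. The function $J$ resembles the objective of sparse Bayesian learning (Tipping, 2001). Call $V$ *stationary* if $\partial J/\partial V_x\ge0$ for all $x$, with equality when $V_x>0$.

**Theorem 2.** *Let $k$ be a graph Sobolev kernel and let $1\le N<n$. Stationary points exist. For any stationary $V$, the random design with law*

$$\Pr(S)=\frac{\det(L_{S^cS^c})\prod_{x\in S}V_x}{\det(L+V)}$$

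*satisfies $\mathbb E|S|\le N$ and*

$$\mathbb E\hat\sigma^2(S)=\tau(V)\le\frac N{N-N'}\,v_{N'}\qquad\text{for all }0\le N'<N.$$

*In particular, $\frac12v_{2N}\le\tau(V)\le2v_{\lfloor N/2\rfloor}$.*

*Proof.* For each $x$ we have $\tau(V)\ge p(x)^2/(L_{xx}+V_x)$. Also $\det(L+V)\ge\prod_x(\lambda_{\min}(L)+V_x)$. Hence

$$J(V)\ge(1-N/n)\sum_x\log(1+V_x)-C$$

with $C$ independent of $V$, and $J$ attains its minimum.

Put $G=(L+V)^{-1}$, $u=Gp$ and $\tau=\tau(V)$. Stationarity reads

$$u(x)^2\le\frac\tau NG(x,x),\qquad\text{with equality if }V_x>0.\tag{6}$$

Expanding in the diagonal entries gives

$$\det(L+V+tpp^\top)=\sum_S\det\big((L+tpp^\top)_{S^cS^c}\big)\prod_{x\in S}V_x.$$

At $t=0$, this shows that $\Pr$ is a probability law and that $\Pr(x\in S)=V_xG(x,x)$. By (1), $\hat\sigma^2(S)=p_{S^c}^\top(L_{S^cS^c})^{-1}p_{S^c}$. Differentiating the expansion at $t=0$ therefore gives $\mathbb E\hat\sigma^2(S)=\tau$. By (6),

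$$\mathbb E|S|=\frac N\tau\sum_xV_xu(x)^2\le\frac N\tau\,u^\top(L+V)u=N.$$

Now fix any design $S$ with $|S|\le N'$, and set

$$z=u-\sum_{y\in S}\frac{u(y)}{G(y,y)}G(\cdot,y),\qquad f=\max(z,0).$$

The matrix $L+V$ is positive definite with nonpositive off-diagonal entries, so $G$ is entrywise nonnegative. Hence $z\le0$ on $S$, and $f$ vanishes there. The same sign pattern gives $f^\top(L+V)(z-f)\ge0$. Therefore

$$\|f\|^2\le f^\top(L+V)f\le f^\top(L+V)z=I(f).$$

By (6),

$$I(f)\ge I(z)=\tau-\sum_{y\in S}\frac{u(y)^2}{G(y,y)}\ge\tau\Big(1-\frac{N'}N\Big)>0.$$

Now (1) gives $\hat\sigma^2(S)\ge I(f)^2/\|f\|^2\ge\tau(1-N'/N)$, which is the claimed inequality.

Finally, the random design has $\mathbb E[|S|/N+\hat\sigma^2(S)/\tau]\le2$. Some outcome thus has $|S|\le2N$ and $\hat\sigma^2(S)\le2\tau$. ∎

**Remark 3.** The design is determinantal, and identities of the kind used for its expectations are well known. It can be sampled from the roots of a random spanning forest (Wilson, 1996; Avena and Gaudillière, 2018). The new point is that stationarity certifies near-optimality.

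For comparison, the submodularity proved by Ma et al. (2013) gives $\hat\sigma^2\le v_{N'}+e^{-N/N'}v_0$ after $N$ greedy steps. That guarantee needs an extra factor $\log(v_0/v_{N'})$ in the number of points.

### 3.3 Higher smoothness

Theorem 1 covers $k_s$ for all $s\le1$. The next result shows that no comparably tractable formula holds on all graphs just above this range, unless $\mathrm P=\mathrm{NP}$.

**Theorem 3.** *Fix $s\in(1,2]$ and an integer $C\ge2$. Given a finite reversible chain, $N$ and $\varepsilon$, it is NP-hard to distinguish $N(\varepsilon)\le N$ from $N(\varepsilon)>CN$ for the kernel $k_s$.*

The reason is that, above order one, a single vertex can reveal the average of $f$ over its neighbours. Appendix C gives the proof, and also shows unconditionally that Theorem 1 fails for these $s$. Translation invariance removes the obstruction.

**Theorem 4.** *Let $\mathcal X$ be a finite abelian group, let $p$ be uniform, and let $\alpha(x,y)$ depend only on $y-x$. Let $k$ have norm $\|f\|^2=\langle f,g(\mathcal L)^{-1}f\rangle_{L^2(\mathbb P)}$, where $g:[0,\infty)\to(0,\infty)$ is nonincreasing. For $1\le N\le n/2$,*

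$$\frac{g(4\ell_{2N})}{324\,N}\le e_N^2\le\frac{5\,g(\ell_{\lfloor N/4\rfloor+1})}N.$$

For $k_s$ we have $g(4\ell)\ge4^{-s}g(\ell)$. The theorem thus determines $N(\varepsilon)$ up to a factor depending only on $s$.

*Proof.* The upper bound is Theorem 1 with $q=p$.

A character $\chi$ has eigenvalue $\ell(\chi)=\frac12\sum_z\alpha(0,z)|1-\chi(z)|^2$. Hence $\ell(\chi\chi')\le2\ell(\chi)+2\ell(\chi')$. Choose a set of $m\in\{2N,2N+1\}$ characters that is closed under conjugation and has eigenvalues at most $\ell_{2N}$. Let the coordinates of $\phi$ be a real orthonormal basis of its span. Then $|\phi(x)|^2=m$ for all $x$.

The field $\Psi=\phi\phi^\top$ has mean $\mathrm{Id}_m$. Its entries involve only eigenvalues up to $4\ell_{2N}$, and their squared $L^2(\mathbb P)$ norms sum to $m^2$. So $\|\Psi\|^2\le m^2/g(4\ell_{2N})$. Apply Lemma 1, using $m-N\ge N$ and $m\le3N$. ∎

## 4 Examples

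We now evaluate the rates on the sequence spaces used by Kang et al. (2025). Let $\mathcal X=\{0,\dots,b-1\}^d$ with $b\ge2$. Let $\mathcal L$ come from the Gibbs sampler that resamples each coordinate at rate one. For $N\ge2$, put

$$m_N=1+\frac{\log N}{\log(2+d/\log N)}.$$

The corollaries in this section are proved in Appendix D.

### 4.1 Uniform distribution

For uniform $\mathbb P$, writing $(1+\mathcal L)^{-s}$ as an integral of heat kernels gives

$$k_s(x,y)=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}e^{-t}\big(1+(b-1)e^{-t}\big)^{d-d_H(x,y)}\big(1-e^{-t}\big)^{d_H(x,y)}\,\mathrm dt,$$

where $d_H$ is the Hamming distance. The Sobolev kernel is thus a mixture of exponential Hamming kernels.

**Corollary 1.** *For every $s>0$ and $2\le N\le b^d/2$,*

$$e_N^2\asymp\frac1{N\,m_N^{\,s}},$$

*with constants depending only on $b$ and $s$.*

Any fixed Sobolev order therefore improves on Monte Carlo by at most a power of $\log N$. When $N$ is polynomial in $d$, it improves only by a constant. The power-law gains observed on these spaces need stronger regularity. An example is the exponential Hamming kernel, for which $g(\ell)\propto\gamma^\ell$ with $\gamma<1$ in Theorem 4.

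**An explicit optimal rule:** Let $b$ be prime and $N=b^r$. Draw a uniform matrix $H\in\mathbb F_b^{d\times r}$. Each nontrivial character is constant on the image of $H$ with probability $1/N$. Reject $H$ if this happens for any character with index $2,\dots,\lceil N/2\rceil$; rejection has probability at most $1/2$.

Average $f$ over a uniform translate of the image. By orthogonality, the mean squared error on the unit ball is at most $2(1+\ell_{\lceil N/2\rceil})^{-s}/N$. This is the analogue of a random lattice rule (Kritzer et al., 2019). The Gram matrix of the design has constant row sums, so the rule is exactly BayesSum with kernel $k_s$ and a flat prior on the mean.

### 4.2 Unnormalised models

Consider a Potts model

$$p(x)\propto\exp\Big(\sum_ih_i(x_i)+\sum_{i\sim j}J_{ij}\mathbf 1\{x_i=x_j\}\Big)$$

on a graph of maximum degree $\Delta$, with $|h_i|,|J_{ij}|\le\beta$. Translation invariance is no longer available.

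**Corollary 2.** *For the kernel $k_1$, there is $c=c(b,\Delta,\beta)>0$ such that*

$$e_N^2\ge\frac c{N\,m_N}\qquad\text{for }2\le N\le e^{cd}.$$

*There is also $\beta_0(b,\Delta)>0$ such that, for $\beta\le\beta_0$, the matching bound $e_N^2\le C(b)/(Nm_N)$ holds.*

## 5 Conclusions

We determined the sample complexity of summation over Sobolev balls of order at most one, on every graph and for every distribution, up to a universal constant. We also obtained near-optimal designs for the posterior variance, and showed that order one is the boundary of such a general theory.

Several questions remain. Our results count evaluations of $f$, and the general optimal rules use the whole kernel matrix. It would be valuable to attain the same rates using only simulation of the underlying chain. The constants in Theorem 1 have not been optimised. Finally, we do not know which non-abelian symmetries suffice for a spectral formula at every order.

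---

# Supplementary Material

## A Proof of the upper bound in Theorem 1

We combine volume sampling (Guruswami and Sinop, 2012; Belhadji et al., 2020), the reduction of integration to approximation (Wasilkowski, 1994) and a standard least favourable prior argument. If $N\ge n$, the error is zero. Assume $N<n$, and put $j=\lfloor N/4\rfloor$ and $r=2j$.

**A good design for each prior:** Let $\Sigma$ be a positive definite prior covariance, with posterior variances $\hat\sigma^2_\Sigma(S)$. Fix $q$, and define $\Sigma_q$ from $\Sigma$ as $K_q$ is defined from $K$. Let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of $\Sigma_q$, and let $\mathsf s_r$ be their $r$-th elementary symmetric polynomial.

Draw an $r$-set $S_0$ with probability proportional to $\det(\Sigma_q)_{S_0S_0}$. For $F\sim\mathcal N(0,\Sigma)$, let $\tilde F$ be the posterior mean given $F|_{S_0}$. The Schur complement formula gives

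$$D(S_0):=\sum_x\frac{p(x)^2}{q(x)}\mathbb E_F\big(F(x)-\tilde F(x)\big)^2=\sum_{x\notin S_0}\frac{\det(\Sigma_q)_{S_0\cup x,\,S_0\cup x}}{\det(\Sigma_q)_{S_0S_0}}.$$

Hence $\mathbb ED(S_0)=(r+1)\mathsf s_{r+1}/\mathsf s_r$. Every $(r+1)$-set of indices contains at least $j+1$ indices larger than $j$, so

$$(j+1)\mathsf s_{r+1}\le\mathsf s_r\sum_{i>j}\beta_i.$$

Some $S_0$ therefore has $D(S_0)\le2\sum_{i>j}\beta_i$.

Estimate $I(F-\tilde F)$ by importance sampling with $N-r\ge N/2$ points from $q$, and add $I(\tilde F)$. The mean squared error is at most $2D(S_0)/N$. The posterior mean on the combined design does at least as well.

Let $\Pi$ project onto the eigenvectors of $K_q$ with index larger than $j$. Then $\Pi\preceq\lambda_{j+1}(q)K_q^{-1}$, so

$$\sum_{i>j}\beta_i\le\operatorname{tr}(\Pi\Sigma_q)\le\lambda_{j+1}(q)\operatorname{tr}(K^{-1}\Sigma).$$

Taking the infimum over $q$ yields

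$$\min_{|S|\le N}\hat\sigma_\Sigma^2(S)\le\frac{4\rho_{j+1}}N\operatorname{tr}(K^{-1}\Sigma).\tag{7}$$

**One rule for all integrands:** Consider the compact convex set

$$\mathcal C=\{K/(4n)+\Sigma':\ \Sigma'\succeq0,\ \operatorname{tr}(K^{-1}\Sigma')\le1\}.$$

Its elements are positive definite and satisfy $\operatorname{tr}(K^{-1}\Sigma)\le5/4$. By (1), $\hat\sigma_\Sigma^2(S)$ is concave and smooth in $\Sigma$. Its gradient is $(p-w_S)(p-w_S)^\top$, where $w_S$ are the BayesSum weights under $\Sigma$.

By the minimax theorem, $\sum_S\nu(S)\hat\sigma_\Sigma^2(S)$ has a saddle point $(\Sigma^\star,\nu)$. Here $\Sigma^\star\in\mathcal C$, and $\nu$ is a law on designs of size at most $N$. Use the weights $w_S$ of the prior $\Sigma^\star$. For every $\Sigma\in\mathcal C$, first-order optimality and (7) give

$$\mathbb E_{S\sim\nu}(p-w_S)^\top\Sigma(p-w_S)\le\mathbb E_{S\sim\nu}\hat\sigma^2_{\Sigma^\star}(S)=\min_{|S|\le N}\hat\sigma^2_{\Sigma^\star}(S)\le\frac{5\rho_{j+1}}N.$$

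For $\|f\|\le1$, take $\Sigma=K/(4n)+ff^\top$. The left side is then at least the mean squared error of this rule at $f$. ∎

## B Countable domains

Let $\mathcal X$ be countable, with $\sum_yc(x,y)<\infty$ for all $x$. Assume that $\kappa$ is positive somewhere in each connected component. The functions for which (2) is finite then form an RKHS. Assume also that $\sum_{x,y}p(x)p(y)|k(x,y)|<\infty$.

For finite $B\subset\mathcal X$, define $\rho_j(B)$ from $K_{BB}$ and $p|_B$. By eigenvalue interlacing, it is nondecreasing in $B$. Put $\rho_j=\sup_B\rho_j(B)$. With this definition, the inequalities of Theorem 1 remain valid.

To see this, let $I_B(f)=\sum_{x\in B}p(x)f(x)$. The proof of Theorem 1 never uses that $p$ sums to one. Its upper bound applies to $I_B$, because restriction to $B$ does not increase the RKHS norm.

For the lower bound, apply Lemma 3 on $B$, and extend each coordinate of $\phi$ to $\mathcal X$ with the same norm. Lemmas 1 and 2 apply unchanged with weights $p\mathbf 1_B$, including when the algorithm queries outside $B$.

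Finally,

$$\sup_{\|f\|\le1}|I(f)-I_B(f)|^2=\sum_{x,y\notin B}p(x)p(y)k(x,y)\to0\quad\text{as }B\uparrow\mathcal X.$$

The minimax errors for $I_B$ therefore converge to those for $I$. ∎

## C Proof of Theorem 3

We use the following result of Bellare et al. (1993), in the form given by Arora et al. (1997). For every constant $C$, given nonempty sets $U_1,\dots,U_r$ with union $U$ and an integer $N$, it is NP-hard to distinguish two cases:

- (a) some $N$ of the sets partition $U$;
- (b) no $CN$ of the sets cover $U$.

**The chain:** Put $u=|U|$ and fix $\eta\in(0,1]$. The states are the elements of $U$ and one hub $y_i$ for each set. Give each element weight $1$ and the hub $y_i$ weight $\eta|U_i|/r$. Let $W\in[u,2u]$ be the total weight, and let $p$ be the normalised weights. For $x\in U_i$, set

$$\alpha(x,y_i)=\frac1r,\qquad\alpha(y_i,x)=\frac1{\eta|U_i|}.$$

All other rates vanish. This chain is reversible with respect to $p$.

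**Case (a):** Define

$$\delta_i(f)=f(y_i)-\frac1{|U_i|}\sum_{x\in U_i}f(x)=\eta\,\mathcal Lf(y_i).$$

The two expressions give, respectively,

$$\delta_i(f)^2\le rW\|f\|_1^2,\qquad\delta_i(f)^2\le\eta\,rW\|f\|_2^2,$$

where the subscripts denote Sobolev orders. In an $L^2(\mathbb P)$-orthonormal eigenbasis $(\psi_j)$, the squared dual norm of $\delta_i$ at order $s$ is $\sum_j\delta_i(\psi_j)^2(1+\ell_j)^{-s}$. Hölder's inequality therefore gives

$$\delta_i(f)^2\le\eta^{s-1}rW\|f\|_s^2 .$$

Use the rule $W^{-1}\sum_i|U_i|f(y_i)$, summed over the partition. The hubs have total probability at most $\eta$, so the error is at most $\max_i|\delta_i(f)|+\sqrt\eta\,\|f\|_s$. Hence

$$e_N^2\le8ru\,\eta^{s-1}.$$

**Case (b):** For $x\in U$, let $f_x$ equal $1$ at $x$, equal $1/|U_i|$ at each hub with $x\in U_i$, and vanish elsewhere. Then $\mathcal Lf_x$ vanishes on the hubs and is bounded by one in absolute value on $U$. So

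$$\|f_x\|_s\le\|f_x\|_2\le2,\qquad I(f_x)\ge\frac1{2u}.$$

Run an algorithm with $CN$ queries on the zero function. By (b), its queries always miss the support of some $f_x$. For some fixed $x$, this happens with probability at least $1/u$. On that event the algorithm returns the same answer for $f_x/2$ and $-f_x/2$. Hence

$$e_{CN}^2\ge\frac1{16u^3}.$$

Take $\varepsilon=1/(8u^2)$, and choose an inverse polynomial rational $\eta$ with $8ru\,\eta^{s-1}\le\varepsilon^2$. Then $N(\varepsilon)\le N$ in case (a), and $N(\varepsilon)>CN$ in case (b). ∎

**An unconditional counterexample:** Take the single set $U_1=U$. Then $e_1\to0$ as $\eta\to0$. For any $q$, at least $u/2$ elements satisfy $q(x)\le2/u\le4p(x)$. Functions that are supported on these elements and sum to zero satisfy $\mathcal Lf=f$. The Courant–Fischer formula gives $\rho_j\ge2^{-s-2}$ for $j\le u/2-1$. The lower bound of Theorem 1 thus fails for $s\in(1,2]$, whatever constants are used.

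## D Derivations for the examples

**Corollary 1:** The operator $\mathcal L$ has eigenvalue $r$ with multiplicity $\binom dr(b-1)^r$. For $1\le r\le d$, the number $n_r$ of eigenvalues at most $r$ satisfies

$$\max\{2,d/r\}^r\le n_r\le(ebd/r)^r.$$

So $\log n_r\asymp r\log(2+d/r)$. Inverting this relation gives $1+\ell_j\asymp m_j$ for $2\le j\le b^d$. Changing $j$ by a constant factor changes $m_j$ by at most a constant factor. Theorem 4 gives the claim. ∎

**Corollary 2, lower bound:** Constants here depend only on $b,\Delta,\beta$. All single-site conditional probabilities are at least some $\theta>0$. Choose a set of $d'\ge d/(\Delta+1)$ pairwise nonadjacent sites. For each such site $i$, put

$$y_i(x)=\mathbf 1\{x_i=0\}-\mathbb P(X_i=0\mid X_{-i}=x_{-i}).$$

Then $\theta\le|y_i|\le1$. Given the remaining sites, the $y_i$ are independent and centred.

Let $\phi=(y/|y|)^{\otimes m}$. Since $|\phi|=1$, we have $\operatorname{tr}A_\phi=1$. For independent $X,X'\sim\mathbb P$, Hoeffding's inequality gives

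$$|A_\phi|^2=\mathbb E\langle\phi(X),\phi(X')\rangle^2\le\frac{\mathbb E\langle y(X),y(X')\rangle^{2m}}{(\theta^2d')^{2m}}\le\Big(\frac{C_1m}d\Big)^m.$$

Changing one site alters at most $\Delta+1$ coordinates of $y$. It therefore moves $y/|y|$ by a squared distance $O(1/d)$. Since $1-t^m\le m(1-t)$ on $[-1,1]$, it moves $\phi$ by a squared distance $O(m/d)$. The total jump rate is at most $d$, so $\|\phi\|^2\le C_2m$.

Put $D=d/\log N$ and $m=\lceil8\log N/\log D\rceil$. If $N\le e^{cd}$ with $c$ small enough, then

$$m\le3\log N,\qquad m=O(m_N),\qquad \frac d{C_1m}\ge\sqrt D.$$

Thus $|A_\phi|\le D^{-m/4}\le N^{-2}\le1/(2N)$, and Lemma 2 gives the lower bound.

**Corollary 2, upper bound:** We use the oblivious updates familiar from information percolation (Lubetzky and Sly, 2016). Fix $\delta=1/(2+2\Delta b)$. For small $\beta$, each update can be implemented as follows. With probability $1-\delta$, draw a uniform symbol. Otherwise, draw from a law that depends only on the neighbours.

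Drive all initial states with the same randomness, which defines a random map $F_t:\mathcal X\to\mathcal X$. Initially mark every site. After an update, mark the updated site exactly when the update was of the second kind and some neighbour was marked.

Unmarked coordinates of $F_t(x)$ do not depend on $x$. If $Z_t$ counts the marked sites, then

$$\sum_je^{-t\ell_j}=\mathbb E\,\#\{x:F_t(x)=x\}\le\mathbb E\,b^{Z_t}.$$

The count $Z_t$ decreases by one at rate at least $(1-\delta)Z_t$. It increases by one at rate at most $\delta\Delta Z_t$. For $0\le a\le\log b$,

$$(1-\delta)(e^{-a}-1)+\delta\Delta(e^a-1)\le-\tfrac12(1-e^{-a})\le-\frac a{2b}.$$

Put $a(v)=e^{-(t-v)/(2b)}\log b$. Then $\exp(a(v)Z_v)$ is a supermartingale on $[0,t]$. Hence

$$je^{-t\ell_j}\le\exp\big(d\,e^{-t/(2b)}\log b\big).$$

For $j\ge2$, choose $t=2b\log(2+2d\log b/\log j)$. This gives $\ell_j\ge(\log j)/(2t)$, so $1+\ell_j\ge c(b)\,m_j$. Since $\rho_j\le\lambda_j(p)=(1+\ell_j)^{-1}$, Theorem 1 completes the proof. ∎
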